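# DISCONTINUOUS PREDUAL SOLUTIONS FOR THREE-DIMENSIONAL ELLIPTIC CONTROL PROBLEMS IN BV WITH SMOOTH TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic control problems with anisotropic total variation cost can be solved through a predual problem for a vector field with box constraints. We show that in three dimensions, smoothness of the data does not yield even one continuous predual solution. For every elliptic operator with smooth coefficients that satisfies, together with its adjoint, an $\mathrm H^2$ isomorphism assumption, we construct a smooth target whose optimal control is smooth and compactly supported, while every predual solution jumps across an interior surface. In particular, no solution belongs to $\mathrm H^{1/2}$ or $\mathrm W^{1,1}$. We also obtain polynomial targets whose optimal control is piecewise constant and whose predual solutions are all discontinuous at four points. For the first target and a sufficiently large Moreau-Yosida parameter, the $\mathrm H^2$-smoothing of Clason and Kunisch with weight $\beta$ converges in $\mathrm L^2$ near the jump with the exact order $\beta^{1/10}$.

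## 1. Introduction

We study the regularity of the dual variable in the control problem

$$
\min_{u\in \mathrm{BV}(\Omega)}\ \frac12\|y-z\|_{\mathrm L^2}^2+\alpha\|u\|_{\mathrm{BV}}\quad\text{s.t. } Ay=u, \tag{$\mathcal P$}
$$

where $\|u\|_{\mathrm{BV}}=\sum_{i=1}^3|D_iu|(\Omega)$, $\alpha>0$ and $z\in \mathrm L^2(\Omega)$. Here $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain, and $A$ is a uniformly elliptic second order operator with coefficients in $\mathrm C^\infty(\overline\Omega)$. Our standing assumption is that

$$
A\text{ and }A^*\text{ are isomorphisms from }\mathcal W:=\mathrm H^2(\Omega)\cap \mathrm H^1_0(\Omega)\text{ onto }\mathrm L^2(\Omega). \tag{A}
$$

It holds, for instance, for $A=-\Delta$ on a convex or $\mathrm C^{1,1}$ domain.

Clason and Kunisch [7] proposed to solve $(\mathcal P)$ by means of its predual

$$
\min_{p\in \mathrm H^2_{\rm div}(\Omega)}\ J(p):=\frac12\|A^*\operatorname{div}p+z\|^2_{\mathrm L^2}-\frac12\|z\|^2_{\mathrm L^2}\quad\text{s.t. } |p_i|\le\alpha,\ i=1,2,3, \tag{$\mathcal P^*$}
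$$

where $\mathrm H^2_{\rm div}(\Omega)=\{p\in \mathrm L^2(\Omega)^3:\operatorname{div}p\in\mathcal W,\ p\cdot\nu=0\text{ on }\partial\Omega\}$. For measure-valued controls, their predual solution is continuous and gains regularity for smoother data [7, Cor. 2.6]. No such result is given for $(\mathcal P^*)$, although the Newton method of [7, Sect. 3.3] approximates its solutions by $\mathrm H^2$ fields. Since $J$ depends only on $\operatorname{div}p$, solutions are in general not unique. The relevant question is therefore whether smooth data admit *at least one* regular solution.

We answer this question negatively, for all $\Omega$, $A$ and $\alpha$ as above.

- There is a target in $\mathrm C^\infty(\Omega)$ with optimal control in $\mathrm C_c^\infty(\Omega)$ for which every solution of $(\mathcal P^*)$ jumps across an interior surface (Thm. 3.1).
- There are polynomial targets whose optimal control is the characteristic function of two boxes and for which every solution of $(\mathcal P^*)$ is discontinuous at four points (Thm. 3.3).
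- For the first target, we determine the exact convergence rate of the regularization of [7] near the jump, provided the Moreau-Yosida parameter is large enough (Thm. 4.1). Among compactly supported fields with smooth divergence, this example also has the worst possible growth of Lipschitz constants under relaxation of the constraints (Prop. 4.2).

Regularity of dual solutions has mostly been studied for denoising with the isotropic total variation, where the error analysis of Chambolle and Pock [6] assumes a Lipschitz dual solution. The closest earlier counterexample known to us is that of Bartels, Tovey and Wassmer [3, Cor. 3.2]. For a discontinuous datum formed from two touching discs, they exclude Hölder exponents above $1/2$. Bartels and Kaltenbach [2] exhibit one dual solution with a jump for the same datum. Our examples concern the anisotropic cost. Their data are smooth, and the discontinuity is shared by all solutions.

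Positive results on Lebesgue points of dual fields are available for smooth elliptic anisotropies [5], a class that excludes box constraints. Optimality conditions for BV control are derived in [4] and [11, Sect. 6], the latter involving a continuous vector field. Our examples show that, for the present cost, a continuous field cannot also be required to obey the sharp bound $\alpha$.

Local models for such singularities are known in other settings. Polyhedral minimizing cones for crystalline energies were catalogued by Taylor [12]. In planar problems with polygonal gradient constraints, discontinuities can occur along segments reaching the boundary [8]. The task here is to confine a forced jump to a compact subset of $\Omega$ while keeping both a smooth divergence and the exact constraints. We place two bars crosswise on top of each other, which forces $p_3$ to change sign where they meet. The constraint on $p_1$ need not be active along the upper bar, nor that on $p_2$ along the lower one. This leaves room to remove the jump by averaging shear fields, with a different shear direction on each side.

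Section 2 gives a sufficient optimality condition and constructs the feasible fields. The two examples are presented in Section 3, and their consequences for regularization in Section 4.

### 1.1. Notations and background

We write $x=(x',x_3)$ with $x'=(x_1,x_2)$, and denote the feasible set of $(\mathcal P^*)$ by $K$. Translations and dilations preserve the class of problems considered, so we assume from now on that
$$[-9,9]^3\subset\Omega .$$
For $j=1,\dots,8$, we fix an even function $f_j\in \mathrm C^\infty(\mathbb R)$ with $f_j=1$ on $[0,j]$, $f_j'<0$ on $(j,j+1)$ and $f_j=0$ on $[j+1,\infty)$.

#### 1.1.1. *State equation and total variation*

Since $\mathcal W\subset \mathrm C(\overline\Omega)$, assumption (A) assigns to every $u\in \mathrm L^1(\Omega)$ a unique state $y\in \mathrm L^2(\Omega)$ through

$$
\langle y,A^*w\rangle_{\mathrm L^2}=\int_\Omega uw\,dx\quad\text{for all }w\in\mathcal W. \tag{1.1}
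$$

The map $u\mapsto y$ is injective, and $y\in\mathcal W$ if $u\in \mathrm L^2(\Omega)$. Moreover,

$$
\alpha\|u\|_{\mathrm{BV}}+\int_\Omega u\operatorname{div}p\,dx\ge0\quad\text{for all }u\in \mathrm{BV}(\Omega),\ p\in K. \tag{1.2}
$$

For $u\in \mathrm C^\infty(\overline\Omega)$ this follows by integration by parts. The general case follows by strict approximation and Reshetnyak's continuity theorem, see [1].

#### 1.1.2. *The divergence equation*

We use Bogovskii's theorem in the following form [9, Sect. III.3]. Let $G\subset\mathbb R^3$ be a bounded Lipschitz domain and $k\in\{0,1\}$. For every $h\in \mathrm W_0^{k,4}(G)$ with mean zero, there is a field $v\in \mathrm W_0^{k+1,4}(G)^3$ with

$$
\operatorname{div}v=h,\qquad \|v\|_{\mathrm W^{k,\infty}}\le C\|v\|_{\mathrm W^{k+1,4}}\le C\|h\|_{\mathrm W^{k,4}}. \tag{1.3}
$$

## 2. Optimality conditions and feasible fields

### 2.1. A sufficient optimality condition

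Both examples are verified with the following form of the extremality relations.

**Lemma 2.1.** *Let $u^*\in \mathrm{BV}(\Omega)$ have state $y^*$, and let $p^*\in K$ satisfy*

$$
\int_\Omega u^*\operatorname{div}p^*\,dx=-\alpha\|u^*\|_{\mathrm{BV}}. \tag{2.1}
$$

*For the target $z:=y^*-A^*\operatorname{div}p^*$, the control $u^*$ is the unique solution of $(\mathcal P)$, and $p^*$ solves $(\mathcal P^*)$. Every other solution of $(\mathcal P^*)$ has the same divergence, and hence also satisfies (2.1).*

*Proof.* Let $u\in\mathrm{BV}(\Omega)$ have state $y$. By (1.1) and (2.1), the cost of $u$ exceeds that of $u^*$ by
$$
\frac12\|y-y^*\|^2_{\mathrm L^2}+\alpha\|u\|_{\mathrm{BV}}+\int_\Omega u\operatorname{div}p^*\,dx .
$$
Similarly, for every $p\in \mathrm H^2_{\rm div}(\Omega)$,

$$
J(p)-J(p^*)=\frac12\|A^*\operatorname{div}(p-p^*)\|^2_{\mathrm L^2}+\alpha\|u^*\|_{\mathrm{BV}}+\int_\Omega u^*\operatorname{div}p\,dx. \tag{2.2}
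$$

All assertions now follow from (1.2) and (A). $\square$

### 2.2. Averaged shear fields

Let $\zeta\in \mathrm C_c^\infty(\mathbb R^2\setminus\{0\})$ take values in $[0,1]$, and suppose that
$$
\Gamma:=\{x'\in\operatorname{supp}\zeta:|x_1|=|x_2|\}\subset(-5,5)^2 .
$$
The function
$$b(x'):=\zeta(x')\operatorname{sign}(|x_1|-|x_2|)$$
belongs to $\mathrm{BV}(\mathbb R^2)$ and is smooth outside $\Gamma$. We consider two choices of a number $\tau$ and a profile $\ell$, which vanishes for $t\le\tau$ and is given for $t>\tau$ by

$$
\text{(I)}\quad\tau=1,\quad \ell(t)=\tfrac12e^{-1/(t-1)};\qquad\qquad\text{(II)}\quad\tau=0,\quad \ell(t)=t^3/500 .
$$

In both cases $0\le\ell'\le\frac12$ on $[-9,9]$. The profile is smooth in case (I) and locally of class $\mathrm C^{2,1}$ in case (II).

Fix a probability density $\eta\in \mathrm C_c^\infty(-\frac12,\frac12)$. Set $\gamma(t):=(\ell(t),\ell(-t))$ and $\Sigma:=\Gamma\times[-\tau,\tau]$, and define

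$$
B_j(x):=\int\xi^j\,b\big(x'-\xi\gamma(x_3)\big)\,\eta(\xi)\,d\xi,\qquad q:=\big(\gamma_1'(x_3)B_1,\ \gamma_2'(x_3)B_1,\ B_0\big). \tag{2.3}
$$

Then $|q_3|\le1$ and $|q_i|\le\frac12|\gamma_i'(x_3)|$ for $i=1,2$. Furthermore, $q=(0,0,b)$ for $|x_3|\le\tau$.

**Lemma 2.2.** *The field $q$ is locally of bounded variation and satisfies $\operatorname{div}q=0$ in $\mathbb R^3$. Near every point outside $\Sigma$, $B_0$ and $B_1$ can be written as smooth functions of $(x',\gamma(x_3))$.*

*Proof.* The field $q$ is the average over $\xi$ of the fields $b(x'-\xi\gamma(x_3))\,(\xi\gamma'(x_3),1)$, which are bounded in $\mathrm{BV}_{\rm loc}$ uniformly in $\xi$. Each of them is divergence free. Indeed, its integral against $\nabla\varphi$ for $\varphi\in \mathrm C_c^\infty(\mathbb R^3)$ equals
$$
\int_{\mathbb R^2}b(x')\int_{\mathbb R}\frac{d}{dt}\,\varphi\big(x'+\xi\gamma(t),t\big)\,dt\,dx'=0 .
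$$

Near a point with $|x_3|\le\tau$ and $x'\notin\Gamma$, the shift $\gamma$ is small and $b$ is smooth, so the last assertion holds there.

For $x_3>\tau$ we have $\gamma(x_3)=(l,0)$ with $l>0$. Writing $\eta_j(\xi)=\xi^j\eta(\xi)$, we find
$$
B_j=\Big(\int_{\mathbb R}-\,2\int_{-|x_2|}^{|x_2|}\Big)\,\zeta(t,x_2)\,\frac1l\,\eta_j\Big(\frac{x_1-t}{l}\Big)\,dt .
$$
The first integral is smooth in $(x',l)$. The second is smooth for $x_2\ne0$, and it vanishes for small $|x_2|$ because $\zeta=0$ near the origin. The case $x_3<-\tau$ is the same with $x_1$ and $x_2$ exchanged. $\square$

We now insert $q$ into a compactly supported field. Let $\rho\in \mathrm C^\infty(\mathbb R)$ satisfy $|\rho|\le1$. Let $m\in \mathrm C^\infty(\mathbb R^3)$ satisfy $0\le m\le1$ and $m=1$ near $\Sigma$. With
$$\Theta(x):=\prod_{i=1}^3f_7(x_i),\qquad \mu_i(x):=f_5(x_i)\,|\gamma_i'(x_3)|,$$
we set

$$
\begin{aligned}
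P_i&:=\Theta\,\big[(1-\mu_i)\rho(x_i)+f_5(x_i)\,q_i\big],\qquad i=1,2,\\
P_3&:=\Theta\,m\,\big[f_2(x_3)\,q_3+(1-f_2(x_3))\rho(x_3)\big].
\end{aligned} \tag{2.4}
$$

**Proposition 2.3.** *The field $P$ is of bounded variation, supported in $[-8,8]^3$ and continuous outside $\Sigma$, and it satisfies $|P_i|\le1$. Its divergence is of class $\mathrm C^\infty$ in case (I) and of class $\mathrm C^{1,1}$ in case (II). In particular, $\alpha P\in K$.*

*Proof.* On $[-9,9]^3$ we have $0\le\mu_i\le\frac12$, and therefore

$$
|P_i|\le(1-\mu_i)|\rho(x_i)|+\tfrac12\mu_i\quad(i=1,2),\qquad |P_3|\le m. \tag{2.5}
$$

Together with Lemma 2.2, this proves everything except the regularity of the divergence.

Near $\Sigma$, the factors $\Theta$, $m$, $f_5(x_i)$ and $f_2(x_3)$ all equal one. Since $\operatorname{div}q=0$, we have there
$$
\operatorname{div}P=(1-\ell'(x_3))\rho'(x_1)+(1-\ell'(-x_3))\rho'(x_2).
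$$
Away from $\Sigma$, Lemma 2.2 shows that $P_1$ and $P_2$ are locally smooth functions of $(x,\gamma(x_3),\gamma'(x_3))$, and that $P_3$ is locally a smooth function of $(x,\gamma(x_3))$. Thus $\operatorname{div}P$ is, near every point, a smooth function of $(x,\gamma(x_3),\gamma'(x_3))$. This gives the stated regularity. $\square$

## 3. Discontinuity of the predual solutions

### 3.1. Smooth controls

Our first example has a jump in the box $Q:=(2,3)^2\times(-1,1)$.

**Theorem 3.1.** *There is a target $z\in \mathrm C^\infty(\Omega)\cap\mathcal W$ with the following properties.*

1. *The optimal control $u^*$ belongs to $\mathrm C_c^\infty(\Omega)$.*
2. *Problem $(\mathcal P^*)$ has a compactly supported solution $p^*\in \mathrm{BV}(\Omega)^3$ with smooth divergence.*
3. *Every solution $p$ of $(\mathcal P^*)$ satisfies*

$$
p(x)=\alpha\,\big(-1,\,-1,\,\operatorname{sign}(x_1-x_2)\big)\quad\text{for a.e. }x\in Q. \tag{3.1}
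$$

*In particular, no solution is of class $\mathrm C^0$, $\mathrm W^{1,1}$ or $\mathrm H^{1/2}$ in $Q$. If $\partial\Omega$ is smooth, then $z\in \mathrm C^\infty(\overline\Omega)$.*

*Proof.* Choose $\sigma\in \mathrm C^\infty(\mathbb R)$ with $\sigma=0$ on $(-\infty,-1]$, $\sigma'>0$ on $(-1,1)$ and $\sigma=1$ on $[1,\infty)$. Set $U_+(x'):=f_6(x_1)f_2(x_2)$, $U_-(x'):=f_2(x_1)f_6(x_2)$ and

$$
u^*(x):=f_3(x_3)\,\big[\sigma(x_3)U_+(x')+(1-\sigma(x_3))U_-(x')\big]. \tag{3.2}
$$

We have $U_+\ge U_-$ wherever $|x_1|\ge|x_2|$. Indeed, either $|x_1|\ge3$ and $U_-=0$, or $|x_1|<3$ and $U_+-U_-=f_2(x_2)-f_2(x_1)\ge0$. By symmetry, the reverse inequality holds wherever $|x_1|\le|x_2|$.

The support of $U_+-U_-$ is compact, avoids $(-2,2)^2$, and meets the diagonals only inside $[-3,3]^2$. We can thus choose $\zeta$ as in Section 2.2 with $\zeta=1$ on this support. Then

$$
b\,(U_+-U_-)=|U_+-U_-|. \tag{3.3}
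$$

Define $P$ by (2.4) in case (I), with $m=1$ and $\rho(t)=-(1-f_1(t))\operatorname{sign}t$. Note that $\rho(t)=-\operatorname{sign}t$ for $|t|\ge2$, and that $\Theta=1$ on the support of $u^*$. We claim that

$$
P_i\,\partial_iu^*=|\partial_iu^*|,\qquad i=1,2,3. \tag{3.4}
$$

If $\partial_1u^*(x)\neq0$, this derivative has the sign of $-x_1$. Moreover, either $|x_1|>6$, or both $|x_1|>2$ and $x_3<1$. In the first case $f_5(x_1)=0$, and in the second $\gamma_1'(x_3)=0$. In either case $P_1=\rho(x_1)=-\operatorname{sign}x_1$. The same argument applies to $i=2$, with $x_3>-1$ in place of $x_3<1$.

For $i=3$ there are three ranges.

- If $|x_3|<1$, then $\partial_3u^*=\sigma'(x_3)(U_+-U_-)$ and $P_3=b$, so (3.3) applies.
- If $1\le|x_3|\le3$, then $\partial_3u^*=0$.
- If $|x_3|>3$, then $x_3\,\partial_3u^*\le0$ and $P_3=-\operatorname{sign}x_3$ on the support of $u^*$.

This proves (3.4), so $p^*:=\alpha P\in K$ satisfies (2.1). For $z:=y^*-A^*\operatorname{div}p^*$, Lemma 2.1 and Proposition 2.3 give assertions 1 and 2. The smoothness of $z$ follows from elliptic regularity for $Ay^*=u^*$.

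Now let $p$ be any solution. Integrating by parts in (2.1) gives
$$
\sum_{i=1}^3\int_\Omega\big(\alpha|\partial_iu^*|-p_i\,\partial_iu^*\big)\,dx=0 .
$$
The integrands are nonnegative, so $p_i=\alpha\operatorname{sign}\partial_iu^*$ almost everywhere on $\{\partial_iu^*\ne0\}$. In $Q$ we have

$$
\nabla u^*=\Big((1-\sigma(x_3))f_2'(x_1),\ \ \sigma(x_3)f_2'(x_2),\ \ \sigma'(x_3)\big(f_2(x_2)-f_2(x_1)\big)\Big), \tag{3.5}
$$

and (3.1) follows. $\square$

**Remark 3.2.** The example also applies to anisotropic total variation denoising. Take the datum $g:=u^*-\operatorname{div}p^*\in \mathrm C_c^\infty(\Omega)$. The dual problem is to minimize $\frac12\|\operatorname{div}p+g\|^2_{\mathrm L^2}$ subject to $|p_i|\le\alpha$ and $p\cdot\nu=0$. Identity (2.2) holds with $A$ replaced by the identity, so all dual solutions satisfy (3.1).

### 3.2. Piecewise constant controls

The preceding target is built from cut-off functions, and its optimal control has a continuum of level sets. Neither feature is needed to rule out continuity. Let
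$$
E:=\big((-6,6)\times(-2,2)\times(0,3)\big)\ \cup\ \big((-2,2)\times(-6,6)\times(-3,0)\big),
$$
and let $V:=\{-2,2\}^2$. The edges of the two boxes cross at the four points $(a,0)$ with $a\in V$.

**Theorem 3.3.** *There exist $z_0\in \mathrm L^\infty(\Omega)$, a closed subspace $Z\subset \mathrm L^4(\Omega)$ of finite codimension, and $\varepsilon_0>0$ such that the following holds for every target in*
$$\mathcal Z:=\{z\in z_0+Z:\|z-z_0\|_{\mathrm L^4}<\varepsilon_0\}.$$
*The optimal control is $\chi_E$, problem $(\mathcal P^*)$ is solvable, and each of its solutions satisfies*

$$
\operatorname*{ess\,sup}_Bp_3=\alpha,\qquad\operatorname*{ess\,inf}_Bp_3=-\alpha \tag{3.6}
$$

*for every ball $B\subset\Omega$ centered at one of the points $(a,0)$, $a\in V$. Polynomials are dense in $\mathcal Z$.*

We first choose a field $P$ that leaves room for perturbations. Set
$$d(t):=\sin^2(\pi t),\qquad N:=V+(-\tfrac14,\tfrac14)^2 .$$
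The closure of the symmetric difference of the two rectangular cross sections of $E$ meets the diagonals only in $V$. We can therefore choose $\zeta$ equal to one on this set and such that $\Gamma\subset N$. Let $\omega\in \mathrm C^\infty(\mathbb R^2)$ take values in $[0,1]$, vanish near $\Gamma$, and equal one outside $N$.

For the rest of this section, $P$ is the field (2.4) in case (II) with
$$
\rho(t)=-\big(1-\tfrac12d(t)\big)(1-f_1(t))\operatorname{sign}t,\qquad m(x)=1-\tfrac12\omega(x')d(x_3).
$$
By (2.5), on $[-9,9]^3$ we have

$$
1-|P_i|\ge\tfrac14d(x_i)+\tfrac12\mu_i\quad(i=1,2),\qquad 1-|P_3|\ge\tfrac12\omega(x')d(x_3). \tag{3.7}
$$

The next lemma shows that this slack absorbs all small $\mathrm C^1$ perturbations of the divergence, up to finitely many linear conditions. Its proof adapts the usual tensor product construction of interpolation operators.

**Lemma 3.4.** *Let $h\in \mathrm C_c^1((-9,9)^3)$ vanish at the points of $\mathbb Z^3$ and have zero integral over every edge, face and cube of the integer lattice. Then there is a field $v$ supported in $[-9,9]^3$ with*
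$$
\operatorname{div}v=h,\qquad|v_i|\le C\|h\|_{\mathrm C^1}(1-|P_i|),\quad i=1,2,3,
$$
*where $C$ is independent of $h$.*

*Proof.* Choose an even function $e\in \mathrm C_c^\infty(-\frac14,\frac14)$ with $e(0)=1$ and $\int e=0$. Choose also $\tilde e\in \mathrm C_c^\infty(\frac14,\frac34)$ with $\int\tilde e=1$. For $w\in \mathrm C_c^1(-9,9)$, define
$$
\Pi w(t):=\sum_{j\in\mathbb Z}\Big(w(j)\,e(t-j)+\tilde e(t-j)\int_j^{j+1}w\Big),\qquad Rw(t):=\int_{-\infty}^t(w-\Pi w).
$$
The functions $w$ and $\Pi w$ have the same values at the integers and the same integrals between consecutive integers. Hence $Rw$ is supported in $[-9,9]$ and vanishes, together with its derivative, at every integer. Consequently,

$$
|Rw(t)|\le C\|w\|_{\mathrm C^1}\,d(t). \tag{3.8}
$$

Let $\Pi_i$ and $R_i$ denote these operators acting on the variable $x_i$. The assumptions on $h$ give $\Pi_1\Pi_2\Pi_3h=0$. By the choice of the supports of $e$ and $\tilde e$,
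$$
\Pi_1\Pi_2h=\tilde h+\sum_{a\in V}h_a,\qquad h_a(x):=e(x_1-a_1)\,e(x_2-a_2)\,h(a,x_3),
$$
where $\tilde h:=\chi_{\{x'\notin N\}}\Pi_1\Pi_2h$. In particular, $\Pi_3\tilde h=0$. Set
$$
\begin{aligned}
v_1&:=R_1h+\chi_{\{x_3>0\}}\sum_{a\in V}\int_{a_1}^{x_1}h_a(t,x_2,x_3)\,dt,\\
v_2&:=R_2\Pi_1h+\chi_{\{x_3<0\}}\sum_{a\in V}\int_{a_2}^{x_2}h_a(x_1,t,x_3)\,dt,\\
v_3&:=R_3\tilde h .
\end{aligned}
$$
Then
$$\operatorname{div}v=(h-\Pi_1h)+(\Pi_1h-\Pi_1\Pi_2h)+\sum_{a\in V}h_a+\tilde h=h .$$

The terms involving $R_i$ obey the required bound by (3.7) and (3.8). For $i=3$, we use here that $\omega=1$ outside $N$.

Since $e$ has zero integral over each half-line, the term of $v_1$ indexed by $a$ is supported in $(a+(-\frac14,\frac14)^2)\times[0,9]$. On this set $\mu_1=3x_3^2/500$. As $h(a,0)=0$, the term is bounded by
$$
C\|h\|_{\mathrm C^1}|x_1-a_1|\,|x_3|\le C\|h\|_{\mathrm C^1}\big(d(x_1)+\mu_1\big),
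$$
and (3.7) applies again. The sum in $v_2$ is treated in the same way. $\square$

*Proof of Theorem 3.3.* Let $u^*=\chi_E$, with state $y^*\in\mathcal W$. Write $D_iu^*=s_i|D_iu^*|$ with $s_i=\pm1$. We check that $P_i=s_i$ on the faces of $E$ orthogonal to the $i$-th axis. All of them lie in integer planes, so $d(x_i)=0$ there.

- For $i=1$, either $|x_1|=6$, so that $f_5(x_1)=0$, or $|x_1|=2$ and $x_3<0$, so that $\gamma_1'(x_3)=0$. Hence $P_1=-\operatorname{sign}x_1=s_1$. The case $i=2$ is symmetric.
- For $i=3$, we have $P_3=b=s_3$ on the faces in $\{x_3=0\}$, and $P_3=-\operatorname{sign}x_3=s_3$ on those in $\{|x_3|=3\}$.

The field $P$ is bounded and continuous outside $\Sigma=\Gamma\times\{0\}$, which has zero area. Mollifying $P$ and using dominated convergence, we obtain

$$
\int_E\operatorname{div}P\,dx=-\|u^*\|_{\mathrm{BV}}. \tag{3.9}
$$

Set $z_0:=y^*-\alpha A^*\operatorname{div}P\in \mathrm L^\infty(\Omega)$. For $z\in \mathrm L^4(\Omega)$, define $h\in\mathcal W$ by $\alpha A^*h=z_0-z$, and let $\vartheta(x):=\prod_if_8(x_i)$. Assumption (A) and interior $\mathrm W^{2,4}$ regularity [10, Chap. 9] yield
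$$
\|\vartheta h\|_{\mathrm C^1}+\|h\|_{\mathrm L^4}\le C\|z-z_0\|_{\mathrm L^4}.
$$
We require that $\int_\Omega h\,dx=0$ and that $\vartheta h$ satisfy the assumptions of Lemma 3.4. These are finitely many continuous linear conditions on $z-z_0$, and they define $Z$.

Let $z\in z_0+Z$, and let $v$ be the field that Lemma 3.4 provides for $\vartheta h$. The function $(1-\vartheta)h$ vanishes on $[-8,8]^3$ and has mean zero. Applying (1.3) with $k=0$ on $\Omega\setminus[-8,8]^3$ and extending by zero, we obtain a field $\tilde v$ with
$$\operatorname{div}\tilde v=(1-\vartheta)h,\qquad \|\tilde v\|_{\mathrm L^\infty}\le C\|z-z_0\|_{\mathrm L^4}.$$
It vanishes on $\partial\Omega$ and on the support of $P$.

If $\varepsilon_0$ is small and $z\in\mathcal Z$, both $|v_i|$ and $|\tilde v_i|$ are at most $\frac12(1-|P_i|)$. Hence $p^*:=\alpha(P+v+\tilde v)$ belongs to $K$, and $y^*-A^*\operatorname{div}p^*=z$. Up to a null set, $E$ is a union of lattice cubes on which $\vartheta=1$. Thus $\int_Eh\,dx=0$, and (3.9) gives (2.1). By Lemma 2.1, $u^*$ and $p^*$ are optimal.

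Let $p$ be any solution, and let $p^\delta$ denote its mollifications. Since $p$ satisfies (2.1),
$$
\sum_{i=1}^3\int(\alpha-s_i\,p_i^\delta)\,d|D_iu^*|=\alpha\|u^*\|_{\mathrm{BV}}+\int_E\operatorname{div}p^\delta\,dx\longrightarrow0\quad\text{as }\delta\to0 .
$$
All integrands on the left are nonnegative. Every ball centered at $(a,0)$ contains sets of positive $|D_3u^*|$-measure on which $s_3=1$ and $s_3=-1$, respectively. If one of the identities (3.6) failed, the integral over the concentric ball of half the radius would therefore stay bounded away from zero. This proves (3.6).

Finally, write $Z$ as the kernel of a continuous linear surjection $L:\mathrm L^4(\Omega)\to\mathbb R^M$. Polynomials are dense in $\mathrm L^4(\Omega)$, so $L$ has a linear right inverse $L^\dagger$ with polynomial values. Let $z\in\mathcal Z$, and take polynomials $z_k\to z$ in $\mathrm L^4(\Omega)$. The polynomials $z_k+L^\dagger L(z-z_k)$ belong to $z_0+Z$ and converge to $z$. $\square$

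## 4. Regularization of the predual problem

In this section, $z$, $u^*$, $y^*$ and $p^*$ are those of Theorem 3.1. For $0<r\le\frac18$, we set
$$
T_r:=\big\{x:\ |x_2-\tfrac52|<\tfrac18,\ |x_3|<\tfrac12,\ |x_1-x_2|<r\big\},\qquad T:=T_{1/8}.
$$
The closure of $T$ lies in $Q$, so all solutions of $(\mathcal P^*)$ coincide on $T$. By (3.5), there is $\kappa>0$ with

$$
|\partial_1u^*|\ge\kappa,\qquad|\partial_2u^*|\ge\kappa,\qquad|\partial_3u^*|\ge\kappa|x_1-x_2|\qquad\text{in }T. \tag{4.1}
$$

We write $a\asymp b$ if $a/b$ lies between two positive constants independent of the regularization parameters.

### 4.1. Smoothing in $\mathrm H^2$

Let $\hat p$ denote the pointwise projection of $p$ onto $[-\alpha,\alpha]^3$. The problem solved by the semismooth Newton method of [7, Sect. 3.3] can be written as

$$
\min_{p\in\mathcal H}\ J_{\beta,c}(p):=J(p)+\frac\beta2\|p\|^2_{\mathcal W^3}+\frac c2\|p-\hat p\|^2_{\mathrm L^2}, \tag{$\mathcal P^*_{\beta,c}$}
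$$

where $\mathcal H:=\mathrm H^2_{\rm div}(\Omega)\cap\mathcal W^3$, and $\|\cdot\|_{\mathcal W^3}$ is a Hilbert norm equivalent to the $\mathrm H^2$ norm. The functional is continuous, coercive and strictly convex on $\mathcal H$. We denote its minimizer by $p_{\beta,c}$ and the associated state by $y_{\beta,c}:=z+A^*\operatorname{div}p_{\beta,c}$.

If $(\mathcal P^*)$ had a solution in $\mathcal H$, the optimal value would exceed $J(p^*)$ by at most $O(\beta)$. The jump leads to different exponents.

**Theorem 4.1.** *For the target of Theorem 3.1, there are $\beta_0,c_0,C>0$ such that for all $0<\beta\le\beta_0$ and $c\ge c_0\beta^{-2/5}$,*
$$
\|p_{\beta,c}-p^*\|_{\mathrm L^2(T)}\asymp\beta^{1/10},\qquad\|p_{\beta,c}\|_{\mathcal W^3}\asymp\beta^{-3/10},\qquad J_{\beta,c}(p_{\beta,c})-J(p^*)\asymp\beta^{2/5},
$$
*and $\|y_{\beta,c}-y^*\|_{\mathrm L^2}\ge C^{-1}\beta^{2/5}$. In particular, the $\mathrm L^2$ distance from $p_{\beta,c}$ to the whole solution set of $(\mathcal P^*)$ is at least $C^{-1}\beta^{1/10}$.*

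*Proof.* Put $\delta:=\beta^{1/5}$ and $p:=p_{\beta,c}$. We assume $c_0\ge1$. The constants below do not depend on $c_0$.

*Upper bounds.* Let $p^\delta$ be the convolution of $p^*$ with a nonnegative radial mollifier of radius $\delta$. For small $\delta$, it belongs to $\mathcal H\cap K$. Since $p^*$ is bounded and of bounded variation,
$$\|D^2p^\delta\|_{\mathrm L^\infty}\le C\delta^{-2},\qquad \|D^2p^\delta\|_{\mathrm L^1}\le C\delta^{-1},$$
and hence $\|p^\delta\|^2_{\mathcal W^3}\le C\delta^{-3}$. Since $\operatorname{div}p^*$ is smooth, we also have $\|\operatorname{div}(p^\delta-p^*)\|_{\mathrm H^2}\le C\delta^2$. It follows that

$$
J_{\beta,c}(p)-J(p^*)\le J_{\beta,c}(p^\delta)-J(p^*)\le C\delta^2. \tag{4.2}
$$

Define
$$\mathcal D:=\sum_{i=1}^3\int_\Omega|\partial_iu^*|\,|p_i^*-\hat p_i|\,dx .$$
By (3.4), $\mathcal D=\int_\Omega\nabla u^*\cdot(p^*-\hat p)\,dx$. Using (2.2) and (1.1), we obtain

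$$
J(p)-J(p^*)\ge\langle y^*,y_{\beta,c}-y^*\rangle_{\mathrm L^2}=\int_\Omega\nabla u^*\cdot(p^*-p)\,dx\ge\mathcal D-C\|p-\hat p\|_{\mathrm L^2}. \tag{4.3}
$$

Young's inequality gives $C\|p-\hat p\|_{\mathrm L^2}\le\frac c4\|p-\hat p\|^2_{\mathrm L^2}+C^2/c$. Since $c\ge c_0\delta^{-2}$, (4.2) and (4.3) imply

$$
\mathcal D\le C\delta^2,\qquad\|p\|_{\mathcal W^3}\le C\delta^{-3/2},\qquad\|p-\hat p\|_{\mathrm L^2}\le Cc_0^{-1/2}\delta^2. \tag{4.4}
$$

Splitting $T$ into $T_\delta$ and its complement, and using (4.1) and $|\hat p_i-p_i^*|\le2\alpha$, we find
$$\|\hat p-p^*\|^2_{\mathrm L^2(T)}\le C(\delta+\mathcal D/\delta)\le C\delta .$$
Together with (4.2) and (4.4), this proves all upper bounds.

*Lower bounds.* Let $\kappa_0>0$ be the distance of $\alpha\operatorname{sign}s$ from the affine functions in $\mathrm L^1((-1,1),|s|\,ds)$. A function $w\in \mathrm H^2(-r,r)$ differs from its first order Taylor polynomial at zero by at most $r^{3/2}\|w''\|_{\mathrm L^2}$. By scaling,
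$$
\int_{-r}^r|s|\,|w(s)-\alpha\operatorname{sign}s|\,ds\ge\kappa_0r^2-r^{7/2}\|w''\|_{\mathrm L^2}.
$$
We apply this to $w(s)=p_3(x_2+s,x_2,x_3)$ and integrate over $(x_2,x_3)$. In view of (3.1),

$$
I(r):=\int_{T_r}|x_1-x_2|\,|p_3-p_3^*|\,dx\ge\frac{\kappa_0}4r^2-Cr^{7/2}\|p\|_{\mathcal W^3}. \tag{4.5}
$$

On the other hand, (4.1) and the Cauchy-Schwarz inequality give

$$
I(r)\le C\big(\mathcal D+\|p-\hat p\|_{\mathrm L^2}\big),\qquad I(r)\le Cr^{3/2}\|p-p^*\|_{\mathrm L^2(T)}. \tag{4.6}
$$

First take $r=\lambda\delta$ with a small fixed $\lambda>0$. By (4.4) and (4.5), $I(r)\ge\kappa_0r^2/8$. The second inequality in (4.6) then yields $\|p-p^*\|_{\mathrm L^2(T)}\ge C^{-1}\delta^{1/2}$. The first yields
$$\mathcal D+\|p-\hat p\|_{\mathrm L^2}\ge\kappa_1\delta^2$$
with $\kappa_1>0$ independent of $c_0$. If $c_0$ is large, the last bound in (4.4) shows that the right-hand side of (4.3) is at least $\kappa_1\delta^2/2$. This proves the lower bounds for the optimal value and for the state.

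Finally, take $r=\lambda\delta$ with a large fixed $\lambda$, decreasing $\beta_0$ so that $r\le\frac18$. By (4.4) and (4.6), $I(r)\le C\delta^2\le\kappa_0r^2/8$. Now (4.5) gives $\|p\|_{\mathcal W^3}\ge C^{-1}\delta^{-3/2}$. $\square$

### 4.2. Relaxation of the box constraints

One may instead keep the divergence fixed and enlarge the box. For $p\in K$ and $\varepsilon>0$, let
$$
\Lambda_\varepsilon(p):=\inf\big\{\|\nabla v\|_{\mathrm L^\infty}:\ v\in\mathrm W^{1,\infty}(\Omega)^3,\ \operatorname{div}v=\operatorname{div}p,\ v\cdot\nu=0,\ |v_i|\le\alpha+\varepsilon\big\}.
$$
Mollification gives a general upper bound for this quantity, and our example attains it.

**Proposition 4.2.** *If $p\in K$ has compact support and smooth divergence, then $\Lambda_\varepsilon(p)=O(\varepsilon^{-1/2})$ as $\varepsilon\to0$. For the field $p^*$ of Theorem 3.1, $\Lambda_\varepsilon(p^*)\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$.*

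*Proof.* Let $p^\delta$ be the radial mollification of $p$. Then $|p_i^\delta|\le\alpha$, $\|\nabla p^\delta\|_{\mathrm L^\infty}\le C/\delta$ and $\|\operatorname{div}(p-p^\delta)\|_{\mathrm W^{1,4}}\le C\delta^2$. By (1.3) with $k=1$, the divergence can be restored by a correction that vanishes on $\partial\Omega$ and has $\mathrm W^{1,\infty}$ norm at most $C\delta^2$. Taking $\delta$ to be a small multiple of $\varepsilon^{1/2}$ proves the upper bound.

Now let $v$ be admissible for $\Lambda_\varepsilon(p^*)$, and let $L>\|\nabla v\|_{\mathrm L^\infty}$. By (2.1),
$$
\sum_{i=1}^3\int_\Omega\big((\alpha+\varepsilon)|\partial_iu^*|-v_i\,\partial_iu^*\big)\,dx=\varepsilon\|u^*\|_{\mathrm{BV}},
$$
and the integrands are nonnegative. Put $r:=\min\{\frac18,\frac{\alpha}{2L}\}$, and consider $w(s)=v_3(x_2+s,x_2,x_3)$ on a segment of $T_r$.

If $w(0)\le0$, then $w\le\alpha/2$ on $(0,r)$. Otherwise, $w\ge-\alpha/2$ on $(-r,0)$. By (3.5) and (4.1), the third integrand is at least $\frac12\alpha\kappa|s|$ on one of these two intervals. Integration gives $r^2\le C\varepsilon$, and hence $L\ge C^{-1}\varepsilon^{-1/2}$ for small $\varepsilon$. $\square$

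## 5. Conclusion

In three dimensions, the box constrained predual of an elliptic control problem in BV need not have a continuous solution, even for a polynomial target. For a smooth target with a smooth optimal control, it need not have a solution in $\mathrm H^{1/2}$. The regularity of the predual for measure-valued controls therefore does not carry over to this setting. The obstruction is interior, and it limits the convergence of the $\mathrm H^2$-smoothed predual variable to the order $\beta^{1/10}$ under the assumptions of Theorem 4.1.

The construction uses three coordinate directions and the componentwise form of the constraints, and makes no assertion about two dimensions or the isotropic total variation. We do not know whether smooth data in three dimensions always admit a predual solution that is locally of bounded variation. By Theorem 3.1, such a result could not be strengthened to $\mathrm W^{1,1}_{\rm loc}$.

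## References

[1] L. Ambrosio, N. Fusco and D. Pallara, *Functions of bounded variation and free discontinuity problems*. Oxford University Press (2000).

[2] S. Bartels and A. Kaltenbach, Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055 (2022).

[3] S. Bartels, R. Tovey and F. Wassmer, Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. arXiv:2106.13561 (2021).

[4] E. Casas and K. Kunisch, Analysis of optimal control problems of semilinear elliptic equations by BV-functions. arXiv:1710.09109 (2017).

[5] A. Chambolle, M. Goldman and M. Novaga, Fine properties of the subdifferential for a class of one-homogeneous functionals. *Adv. Calc. Var.* **8** (2015) 31–42.

[6] A. Chambolle and T. Pock, Crouzeix-Raviart approximation of the total variation on simplicial meshes. *J. Math. Imaging Vision* **62** (2020) 872–899.

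[7] C. Clason and K. Kunisch, A duality-based approach to elliptic control problems in non-reflexive Banach spaces. *ESAIM: COCV* **17** (2011) 243–266.

[8] D. De Silva and O. Savin, Minimizers of convex functionals arising in random surfaces. *Duke Math. J.* **151** (2010) 487–532.

[9] G.P. Galdi, *An introduction to the mathematical theory of the Navier-Stokes equations: steady-state problems*, 2nd edition. Springer (2011).

[10] D. Gilbarg and N.S. Trudinger, *Elliptic partial differential equations of second order*, 2nd edition. Springer (1983).

[11] C. Meyer and A. Schiemann, Dual regularization and outer approximation of optimal control problems in BV. arXiv:2501.13489 (2025).

[12] J.E. Taylor, Complete catalog of minimizing embedded crystalline cones. *Proc. Sympos. Pure Math.* **44** (1986) 379–403.
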